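\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\G{{\mathcal G}}
\def\D{{\mathcal D}}
\def\U{{\mathbf U}}
\def\ind{{\mathbf 1}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Dfn}{Definition}[section]

\title{\bf The Lloyd algorithm from an arbitrary starting grid:\\ convergence and escape to infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Lloyd's algorithm with $N$ generators for a square integrable distribution on $\R^d$ which has a convex, possibly unbounded, support and charges no hyperplane. The convergence theorem of Pag\`es and Yu assumes that the iterates are bounded, or that the starting grid does as well as an optimal grid of size $N-1$. We remove this assumption, for all $d$ and $N$, for every log-concave distribution and for a class which contains the regularly varying distributions of index greater than $2$ with non-degenerate angular law. For these distributions all orbits are attracted by one compact set of stationary grids of full size. If the density is also globally subanalytic, every orbit converges to a single grid. For general distributions, we show that the assumption can be dropped if and only if $d=1$ or $N\le2$. In every other case a generator can go to infinity, from an open set of starting grids, for a smooth density with arbitrarily light tails.
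\end{abstract}

\section{Introduction}

A Voronoi tessellation is called centroidal for a probability distribution when every generator is the center of mass of its own cell. Such tessellations are used in signal compression, clustering, mesh generation and numerical probability (see~\cite{DFG,GL}). They are usually computed by Lloyd's algorithm~\cite{Llo}, which repeatedly moves each generator to the centroid of its cell.

\medskip
We first fix the setting. Throughout the paper, $X$ is an $\R^d$-valued random vector whose distribution $\mu$ satisfies
\[
(\mathcal H)\qquad \E|X|^2<+\infty,\qquad \U={\rm supp}(\mu)\mbox{ is convex},\qquad \mu\mbox{ charges no hyperplane}.
\]
Let $\D_N$ be the set of {\em grids} of size $N$, that is, of $N$-tuples $x=(x_1,\ldots,x_N)\in\U^N$ with pairwise distinct components. The Voronoi cells of $x\in\D_N$, their masses and their centroids are
\[
C_i(x)=\Big\{\xi\in\R^d:|\xi-x_i|=\min_j|\xi-x_j|\Big\},\qquad p_i(x)=\mu\big(C_i(x)\big),\qquad T_ix=\E\big(X\,|\,X\in C_i(x)\big).
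\]
The {\em Lloyd map} is $T=(T_1,\ldots,T_N)$, and the algorithm is
\[
x^{(k+1)}=Tx^{(k)},\quad k\ge0,\qquad x^{(0)}\in\D_N.
\]
The fixed points of $T$ are the {\em stationary grids}. We denote their set by $\mathcal S_N$. The link with optimal quantization is that the algorithm decreases the {\em distortion}
\[
\G(x)=\E\min_{1\le i\le N}|X-x_i|^2 .
\]
This function is $\mathcal C^1$ on the open set of $N$-tuples with distinct components, and $\nabla_i\G(x)=2p_i(x)(x_i-T_ix)$ on $\D_N$.

\medskip
Most of the convergence theory deals with compact supports. In dimension one we refer to Kieffer~\cite{Kie} for log-concave densities, to Wu~\cite{Wu} for positive continuous densities on a bounded interval, and to~\cite{DEJ}. On a bounded convex domain of $\R^d$, Emelianenko, Ju and Rand~\cite{EJR} proved that the limiting grids are stationary and of full size. Portales, Cazelles and Pauwels~\cite{PCP} obtained convergence of the whole sequence for globally subanalytic densities with compact convex support.

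When $\U$ is unbounded, the decrease of $\G$ does not confine the iterates, since $\G$ stays bounded when all generators but one go to infinity. Sabin and Gray~\cite{SG} handled this by allowing generators at infinity in the limiting grids. Pag\`es and Yu~\cite[Theorem~2.1]{PY} proved under $(\mathcal H)$ that, {\em if the sequence is bounded}, its components do not merge and it approaches a connected set of stationary grids. They obtained boundedness under a {\em splitting assumption}: $\G(x^{(0)})$ must not exceed the optimal distortion at level $N-1$. As they point out, this is hard to guarantee in practice, and they propose a modified algorithm which is kept inside a ball.

\medskip
Our aim is to decide whether the original algorithm needs such precautions. Section~\ref{sec:2} shows that it does not when $d=1$, when $N=2$, when $\mu$ is log-concave, or when the tails of $\mu$ satisfy two conditions which allow polynomial decay of any order greater than $2$. This also extends the theorem of~\cite{PCP} to many unbounded supports. Section~\ref{sec:3} shows that, for all $d\ge2$ and $N\ge3$, a generator can escape to infinity under $(\mathcal H)$ alone. The Appendix checks the tail conditions on standard families.

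\medskip
\noindent{\sc Notations:} $\bullet$ $(\cdot|\cdot)$ and $|\cdot|$ are the Euclidean inner product and norm. $B(\xi,r)$ is the closed ball with center $\xi$ and radius $r$.

\noindent$\bullet$ $a_+=\max(a,0)$, and $\lambda K=\{\lambda\xi:\xi\in K\}$.

\section{Convergence analysis from an arbitrary starting grid}\label{sec:2}

\subsection{The main result}

We start with the classical descent property.

\begin{Lem}\label{lem:descent}
The map $T$ sends $\D_N$ into itself, and
\[
\G(x)-\G(Tx)\ge\Delta(x):=\sum_{i=1}^Np_i(x)|T_ix-x_i|^2 .
\]
In particular $\sum_k\Delta(x^{(k)})<+\infty$.
\end{Lem}

\begin{proof}
The cell $C_i(x)$ is a neighbourhood of $x_i\in\U$, so $p_i(x)>0$. Its centroid lies in the closed convex set $\U$. For $j\ne i$, the affine function $|\xi-x_j|^2-|\xi-x_i|^2$ is positive $\mu$-a.e. on $C_i(x)$, hence positive at $T_ix$. So $T_ix$ is interior to $C_i(x)$, and the centroids are distinct. Finally
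$\G(Tx)\le\sum_i\int_{C_i(x)}|\xi-T_ix|^2\mu(d\xi)=\G(x)-\Delta(x)$.
\end{proof}

We will use the following assumptions.

\begin{itemize}
\item[$(\mathcal L)$] $\mu$ has a density $\rho$ with $c^{-1}e^{-W}\le\rho\le c\,e^{-W}$, where $c\ge1$ and $W:\R^d\to(-\infty,+\infty]$ is convex and lower semicontinuous.
\item[$(\mathcal T_1)$] There is $\alpha>2$ with the following property. For every $\lambda>1$ there is $R_\lambda>0$ such that
\[
\P(X\notin\lambda K)\le\lambda^{-\alpha}\,\P(X\notin K)\quad\mbox{for every closed convex set }K\supset B(0,R_\lambda).
\]
\item[$(\mathcal T_2)$] For every $\varepsilon>0$, and all $y\in\U$ with $|y|$ large enough,
\[
\P\big(|X|>\varepsilon|y|^2\big)\le\P\big((X|y)>\tfrac23|y|^2\big).
\]
\end{itemize}
Condition $(\mathcal T_1)$ asks for a steady decay of the tails, slightly faster than square integrability requires. Condition $(\mathcal T_2)$ limits anisotropy: the tail at distance of order $r$, in any direction of the support, must dominate the whole tail at distance of order $r^2$.

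\begin{Thm}\label{thm:main}
Assume $(\mathcal H)$, let $N\ge2$, and suppose that one of the following holds:
\[
(i)\ \ d=1\mbox{ or }N=2;\qquad\quad (ii)\ \ (\mathcal L);\qquad\quad (iii)\ \ (\mathcal T_1)\mbox{ and }(\mathcal T_2).
\]
Let $x^{(0)}$ be any grid in $\D_N$.

\smallskip
\noindent$(a)$ The sequence $(x^{(k)})_{k\ge0}$ is bounded, and
\[
\inf_k\min_{i\ne j}|x_i^{(k)}-x_j^{(k)}|>0,\qquad\inf_k\min_ip_i(x^{(k)})>0,\qquad\sum_k|x^{(k+1)}-x^{(k)}|^2<+\infty .
\]
Its limiting values form a compact connected subset of $\mathcal S_N$ on which $\G$ is constant.

\smallskip
\noindent$(b)$ In cases $(ii)$ and $(iii)$, $\mathcal S_N$ is a compact subset of $\D_N$. Hence there are $R,c>0$, depending only on $\mu$ and $N$, such that for all large $k$ and all $i\ne j$,
\[
|x_i^{(k)}|\le R,\qquad|x_i^{(k)}-x_j^{(k)}|\ge c,\qquad p_i(x^{(k)})\ge c.
\]

\noindent$(c)$ If moreover $d=1$, or $\mu$ has a globally subanalytic (for instance semialgebraic) density, then $x^{(k)}$ converges to a single grid of $\mathcal S_N$.
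\end{Thm}

\noindent{\bf Remarks.} $\bullet$ Claim $(a)$ gives the conclusion of~\cite[Theorem~2.1$(a)$]{PY} with neither the boundedness assumption nor the splitting assumption. By Theorem~\ref{thm:escape}, case $(i)$ cannot be extended to any other pair $(d,N)$ with $N\geq 2$.

\smallskip
\noindent$\bullet$ Case $(ii)$ contains every log-concave density. Case $(iii)$ contains the regularly varying distributions of index greater than $2$ whose angular law charges every open hemisphere. It also contains the finite mixtures of non-degenerate Gaussian laws and of multivariate Student laws with more than two degrees of freedom (Proposition~\ref{pro:examples}).

\smallskip
\noindent$\bullet$ Student densities with rational degrees of freedom are semialgebraic. So, for their finite mixtures with finite variance, Lloyd's algorithm converges from every starting grid, for all $d$ and $N$.

\medskip
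The main point is boundedness. We first reduce it to a one-step inequality for the generators which are far from the origin. We then prove this inequality under $(\mathcal L)$ and under $(\mathcal T_1)$--$(\mathcal T_2)$. The real line needs a separate argument.

\subsection{Limiting grids without a boundedness assumption}

The next lemma adapts the non-merging arguments of~\cite{EJR,PY} to sequences in which, as in~\cite{SG}, some components may go to infinity.

\begin{Lem}\label{lem:limit}
Let $y^n\in\D_N$ satisfy $\Delta(y^n)\to0$. Assume that $y^n_j\to y_j\in\R^d$ for $j\in J$, and that $|y^n_i|\to+\infty$ for $i\notin J$. Then $J\ne\emptyset$, the tuple $y=(y_j)_{j\in J}$ has distinct components and is stationary, and $T_jy^n\to y_j$ for every $j\in J$.
\end{Lem}

\begin{proof}
Along a subsequence, some fixed index $i$ has $p_i(y^n)\ge1/N$. Then $|T_iy^n|\le N\,\E|X|$ and $|T_iy^n-y^n_i|^2\le N\Delta(y^n)$, so $i\in J$.

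Suppose that $J_0=\{j\in J:y_j=a\}$ has at least two elements for some $a\in\U$. For large $n$, a fixed small ball centered at $a$ is covered by the cells indexed by $J_0$. This ball has positive mass. So, along a subsequence, $p_i(y^n)\ge c>0$ for some $i\in J_0$, and therefore $T_iy^n\to a$. Take $j\in J_0\setminus\{i\}$ and set
\[
u_n=\frac{y^n_i-y^n_j}{|y^n_i-y^n_j|},\qquad\varphi_n(\xi)=\Big(\xi-\frac{y^n_i+y^n_j}2\,\Big|\,u_n\Big).
\]
We may assume that $u_n\to u$. The function $\varphi_n$ is non-negative on $C_i(y^n)$, and its integral over this cell is $p_i(y^n)\varphi_n(T_iy^n)\to0$. By Markov's inequality and Fatou's lemma, for every $\eta>0$,
\[
c\le\limsup_n\mu(0\le\varphi_n\le\eta)\le\P\big(|(X-a|u)|\le\eta\big).
\]
Letting $\eta\to0$ gives a hyperplane of positive mass, a contradiction. So the $y_j$ are distinct.

For $j\in J$ we now have $\ind_{C_j(y^n)}\to\ind_{C_j(y)}$ outside finitely many hyperplanes. By dominated convergence, $p_j(y^n)\to p_j(y)>0$ and $T_jy^n\to T_jy$. Since $\Delta(y^n)\to0$, we get $T_jy=y_j$.
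\end{proof}

Let $I$ be a non-empty proper subset of $\{1,\ldots,N\}$. We say that $x\in\D_N$ is {\em $(I,M,r)$-spread} if $|x_i|\ge r$ for $i\in I$ and $|x_j|\le M$ for $j\notin I$. The region served by the generators indexed by $I$, its mass, and the distortion that these generators save are
\[
F_I(x)=\bigcup_{i\in I}C_i(x),\qquad P_I(x)=\mu\big(F_I(x)\big),\qquad V_I(x)=\E\min_{j\notin I}|X-x_j|^2-\G(x).
\]
Both $P_I$ and $V_I$ are positive on $\D_N$. If $x$ is $(I,M,r)$-spread, then $F_I(x)\subset\{2|\xi|\ge r-M\}$. Hence
\begin{equation}\label{eq:small}
P_I(x)+V_I(x)\le\E\Big[\big(1+(|X|+M)^2\big)\ind_{\{2|X|\ge r-M\}}\Big]\longrightarrow0\quad\mbox{as }r\to+\infty .
\end{equation}

\begin{Dfn}
Infinity is {\em repelling} for $\mu$ if the following holds with $\Phi=P$ or with $\Phi=V$. For all $N\ge2$ and $M\ge1$, there is $r>M$ such that $\Phi_I(Tx)>\Phi_I(x)$ whenever $x\in\D_N$ and $Tx$ are both $(I,M,r)$-spread.
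\end{Dfn}

\begin{Pro}\label{pro:bounded}
If infinity is repelling, then for every $N$ the set $\mathcal S_N$ is a compact subset of $\D_N$, and every orbit of $T$ in $\D_N$ is bounded.
\end{Pro}

\begin{proof}
Suppose that $\mathcal S_N$ is unbounded. Choose a sequence in $\mathcal S_N$ whose components go to infinity for $i$ in some set $I\ne\emptyset$, and converge for $i\notin I$. By Lemma~\ref{lem:limit}, $I$ is a proper subset. These grids are $(I,M,r)$-spread with $M$ fixed and $r$ arbitrarily large. As they are fixed by $T$, this contradicts the definition. So $\mathcal S_N$ is bounded, and it is closed in $(\R^d)^N$ by Lemma~\ref{lem:limit}.

Let $B(0,R)$ contain all components of all stationary grids of size at most $N$. Fix an orbit and an index $i$. Suppose that $x_i^{(k)}\to a\in\R^d$ along a subsequence. After a further extraction, Lemmas~\ref{lem:descent} and~\ref{lem:limit} give $|a|\le R$ and $x_i^{(k+1)}\to a$. It follows that, for all large $k$,
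\[
|x_i^{(k)}|\le R+1\ \Longrightarrow\ |x_i^{(k+1)}|\le R+1 .
\]
Thus $x_i^{(k)}$ either eventually stays in $B(0,R+1)$ or eventually stays outside. In the second case it has no finite limiting value, so it goes to infinity.

Let $I$ be the set of indices of the second kind. It is a proper subset by Lemma~\ref{lem:limit}. If $I\ne\emptyset$, the sequence $\Phi_I(x^{(k)})$ is positive and eventually increasing, and it tends to $0$ by~\eqref{eq:small}. This is impossible.
\end{proof}

\subsection{Log-concave inputs and inputs with regular tails}

\begin{Pro}\label{pro:logconcave}
Under $(\mathcal L)$, infinity is repelling, with $\Phi=P$.
\end{Pro}

\begin{proof}
A log-concave function with finite positive integral decays at least exponentially. Hence $\E\,e^{3W(X)/4}\le c\int e^{-W/4}<+\infty$. The domain of $W$ has non-empty interior, so $W$ is bounded above on some ball $B_0$. Below, $c_1,\ldots,c_4$ are positive constants depending only on $\mu$ and $N$.

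Let $x$ and $x'=Tx$ be $(I,M,r)$-spread, and choose $i\in I$ with $p_i(x)\ge P_I(x)/N$. Jensen's inequality on the cell $C_i(x)$ gives $p_i(x)\,e^{3W(x'_i)/4}\le c_1$. Consider the ball $B_1=\frac23x'_i+\frac13B_0$. By convexity, $W\le\frac23W(x'_i)+c_2$ on $B_1$, so
\[
\mu(B_1)\ge c_3\,e^{-2W(x'_i)/3}\ge c_4\,P_I(x)^{8/9}.
\]
The points of $B_1$ are at distance $\frac13|x'_i|+O(1)$ from $x'_i$, and at distance $\frac23|x'_i|+O(M)$ from each $x'_j$, $j\notin I$. So $B_1\subset F_I(x')$ for large $r$. Then $P_I(x')\ge c_4P_I(x)^{8/9}$, which exceeds $P_I(x)$ for large $r$ by~\eqref{eq:small}.
\end{proof}

For polynomial tails we use $V_I$ instead. Comparing $X$ with a contracted copy $tX$, in the spirit of virial identities, shows that remote generators are far from stationary. The distortion they gain in one step then exceeds what the other generators can take from them.

\begin{Pro}\label{pro:tails}
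Under $(\mathcal T_1)$ and $(\mathcal T_2)$, infinity is repelling, with $\Phi=V$.
\end{Pro}

\begin{proof}
{\sc Step 1} ({\em Consequences of $(\mathcal T_1)$}). Since $\alpha>2$, we can fix $t\in(\frac12,1)$ with $\kappa:=t^\alpha<2t-1$. Then
\[
\beta:=\frac{1-t}{t-\kappa}\in(0,1).
\]
Let $f:\R^d\to\R_+$ be convex and vanish on $B(0,R_{1/t})$. Applying $(\mathcal T_1)$ to the sublevel sets of $f$ and integrating over the level gives
\begin{equation}\label{eq:dilation}
\E f(tX)\le\kappa\,\E f(X).
\end{equation}
For $f(\xi)=(|\xi|-s)_+$ we have $f(t\xi)\ge tf(\xi)-(1-t)s\ind_{\{|\xi|>s\}}$. Therefore
\begin{equation}\label{eq:excess}
\E(|X|-s)_+\le\beta s\,\P(|X|>s),\qquad s\ge R_{1/t}.
\end{equation}
We also fix $\varepsilon\in(0,\frac13)$ such that
\begin{equation}\label{eq:eps}
\frac{3\varepsilon}{t-\kappa}\le\frac{1-\beta}2\qquad\mbox{and}\qquad4\varepsilon<\Big(\frac{1-\beta}4\Big)^2 .
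\end{equation}

\noindent{\sc Step 2} ({\em The bounded generators have a small effect}). Let $x\in\D_N$ and $x'=Tx$ satisfy $|x_j|,|x'_j|\le M$ for $j\notin I$. Put $r=\min_{i\in I}|x_i|=|x_{i_0}|$. We show that $V_I(x')>V_I(x)$ as soon as $r$ exceeds a threshold depending only on $\mu$ and $M$. Write $C_i$, $p_i$, $F$ for $C_i(x)$, $p_i(x)$, $F_I(x)$. Set $\ell_y(\xi)=2(y|\xi)-|y|^2=|\xi|^2-|\xi-y|^2$ and
\[
g=\max_{i\in I}\ell_{x_i},\qquad h=\max_{j\notin I}\ell_{x_j},\qquad h'=\max_{j\notin I}\ell_{x'_j}.
\]
Then $F=\{g\ge h\}$, $V_I(x)=\int_F(g-h)\,d\mu$, and $g=\ell_{x_i}$ on $C_i$ for $i\in I$. Let
\[
A=\int_Fg\,d\mu,\qquad\Sigma=\sum_{i\in I}p_i|x_i|^2,\qquad\Delta_I=\sum_{i\in I}p_i|x'_i-x_i|^2,
\]
and put $\eta=\varepsilon r^2$, $s=\eta/(3M)$ and $w(\xi)=2M(|\xi|-s)_+$. For large $r$,
\begin{equation}\label{eq:h}
\max\big(|h(\xi)|,|h'(\xi)|\big)\le2M|\xi|+M^2\le\eta+w(\xi).
\end{equation}

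Let $H=\{\xi:(\xi|x_{i_0})>\frac23r^2\}$. On $H\cap B(0,s)$ we have $g>r^2/3>\eta\ge h$. Hence $\mu(F)\ge\mu(H)-\P(|X|>s)$. Fix $n$ with $\kappa^n\le\frac12$. Using $(\mathcal T_1)$ $n$ times and then $(\mathcal T_2)$, we get for large $r$
\[
\P(|X|>s)\le\tfrac12\P(|X|>t^ns)\le\tfrac12\mu(H).
\]
Thus $\P(|X|>s)\le\mu(F)$. With~\eqref{eq:excess} and $\Sigma\ge r^2\mu(F)$, this gives
\begin{equation}\label{eq:w}
\E\,w(X)\le\eta\,\mu(F)\le\varepsilon\Sigma .
\end{equation}
By~\eqref{eq:h}, it follows that
\begin{equation}\label{eq:hh}
\int_F\big(|h|+|h'|\big)\,d\mu\le4\varepsilon\Sigma .
\end{equation}

\noindent{\sc Step 3} ({\em The remote generators move}). The convex function $f=(g-\eta)_+$ vanishes on $B(0,r/2)$, so~\eqref{eq:dilation} applies to it for large $r$. For $\xi\in C_i$ with $i\in I$,
\[
f(t\xi)\ge\ell_{x_i}(t\xi)-\eta=t\,g(\xi)-(1-t)|x_i|^2-\eta .
\]
Since $f\ge0$, this yields $\E f(tX)\ge tA-(1-t)\Sigma-\varepsilon\Sigma$.

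Outside $F$ we have $g<h\le\eta+w$, so $f\le w$. On $F$ we have $g\ge h\ge-\eta-w$, so $f\le g_+\le g+\eta+w$. By~\eqref{eq:w}, $\E f(X)\le A+2\varepsilon\Sigma$.

Inserting both bounds in~\eqref{eq:dilation} gives $(t-\kappa)A\le(1-t+3\varepsilon)\Sigma$. By~\eqref{eq:eps}, $A\le\frac{1+\beta}2\Sigma$. On the other hand, since $x'_i$ is the centroid of $C_i$, the Cauchy--Schwarz inequality gives
\[
A=\sum_{i\in I}p_i\,\ell_{x_i}(x'_i)=\Sigma+2\sum_{i\in I}p_i\,(x_i|x'_i-x_i)\ge\Sigma-2\sqrt{\Sigma\,\Delta_I}.
\]
Consequently $\Delta_I\ge\big(\frac{1-\beta}4\big)^2\Sigma$.

\smallskip
\noindent{\sc Step 4} ({\em Conclusion}). We have $V_I(x')=\int(\max_{i\in I}\ell_{x'_i}-h')_+\,d\mu$ and $\ell_{x'_i}(x'_i)=\ell_{x_i}(x'_i)+|x'_i-x_i|^2$. Hence
\[
V_I(x')\ge\sum_{i\in I}\int_{C_i}(\ell_{x'_i}-h')\,d\mu=A+\Delta_I-\int_Fh'\,d\mu .
\]
Since $V_I(x)=A-\int_Fh\,d\mu$, we deduce from~\eqref{eq:hh}, Step 3 and~\eqref{eq:eps} that
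\[
V_I(x')-V_I(x)\ge\Delta_I-4\varepsilon\Sigma>0 .\qedhere
\]
\end{proof}

\subsection{One-dimensional inputs and end of the proof}

On the line, monotonicity replaces the tail assumptions. The counting of sign changes below is the device used by Smillie~\cite{Smi} for cooperative tridiagonal differential systems.

\begin{Pro}\label{pro:line}
If $d=1$, every orbit of $T$ in $\D_N$ converges to a grid of $\mathcal S_N$.
\end{Pro}

\begin{proof}
Number the components increasingly. This order is preserved by $T$. The cells are intervals whose finite endpoints are the midpoints $\frac12(x_i+x_{i+1})$. The function $m(s,t)=\E(X\,|\,s<X<t)$ is non-decreasing in each variable. So $x\le y$ componentwise implies $Tx\le Ty$.

\smallskip
\noindent{\em Boundedness.} By symmetry it suffices to bound the orbit from above, and we may assume that $\U$ is unbounded above. Let $b=x_N^{(0)}$. The law of $X$ given $X>b$ is square integrable with infinite support. It therefore has an optimal grid $y_1<\cdots<y_N$, and this grid is stationary for that law~\cite[Theorems~4.1 and~4.12]{GL}. In particular $y_1>b$, so $x^{(0)}\le y$. For $\mu$, the cells of $y$ with index $i\ge2$ keep the same centroids, while the first cell gains mass to the left of $b$. Hence $Ty\le y$, and $x^{(k)}\le y$ for all $k$ by induction.

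\smallskip
\noindent{\em Convergence.} For a real vector $v$, let $n^\pm(v)$ be the largest length of a subsequence of non-zero entries whose signs alternate and start with $\pm$. If $v\ne0$, then $n^+(v)-n^-(v)$ is the sign of the first non-zero entry of $v$. Suppose that each $w_i$ is a non-negative combination of $v_i$ and $v_{i+1}$. Then each non-zero $w_i$ has the sign of one of these two entries, and an alternating subsequence of $w$ thus produces one of $v$. Hence $n^\pm(w)\le n^\pm(v)$.

Let $v^{(k)}=x^{(k+1)}-x^{(k)}$. The increments of the midpoints are $w_i=\frac12(v_i^{(k)}+v_{i+1}^{(k)})$, $1\le i<N$. Put $w_0=w_N=0$. Then $v_i^{(k+1)}$ is a non-negative combination of $w_{i-1}$ and $w_i$. This is trivial if $w_{i-1}w_i<0$, and follows from the monotonicity of $m$ otherwise. So the integers $n^\pm(v^{(k)})$ are non-increasing in $k$, hence eventually constant. Therefore $x_1^{(k)}$ is eventually monotone, and it converges.

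By Lemma~\ref{lem:limit}, the limiting values of the orbit belong to $\mathcal S_N$, and they share their first component. But a stationary grid is determined by $x_1$. Indeed $m(s,\cdot)$ is strictly increasing on the part of the interior of $\U$ lying to the right of $s$. So $x_1$ determines the first midpoint, hence $x_2$, then the second midpoint, and so on. The limiting value is thus unique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$(a)$ Boundedness follows from Propositions~\ref{pro:bounded}--\ref{pro:line}, except when $N=2$. In that case the splitting assumption of~\cite{PY} holds automatically after one step. Indeed, the two centroids being distinct,
\[
\G(x^{(1)})\le\E|X|^2-\sum_{i=1}^2p_i(x^{(0)})|x_i^{(1)}|^2<\E|X|^2-|\E X|^2 .
\]
If the orbit were unbounded, Lemma~\ref{lem:limit} would give a subsequence along which one component goes to infinity and the other to $\E X$. Fatou's lemma would give $\lim_k\G(x^{(k)})\ge\E|X-\E X|^2>\G(x^{(1)})$, contradicting Lemma~\ref{lem:descent}.

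We now conclude as in~\cite{PY}. By Lemma~\ref{lem:limit}, all limiting values lie in $\mathcal S_N$, so the closure of the orbit is a compact subset of $\D_N$. On this set the continuous positive functions $|x_i-x_j|$, $i\neq j$, and $p_i$ are bounded below by some $c_0>0$. Lemma~\ref{lem:descent} gives
\begin{equation}\label{eq:strong}
\G(x^{(k)})-\G(x^{(k+1)})\ge c_0\,|x^{(k+1)}-x^{(k)}|^2 .
\end{equation}
So the steps are square summable. A bounded sequence whose steps tend to $0$ has a compact connected set of limiting values. On this set $\G$ equals $\lim_k\G(x^{(k)})$.

\smallskip
\noindent$(b)$ This follows from Propositions~\ref{pro:bounded}--\ref{pro:tails}, since ${\rm dist}(x^{(k)},\mathcal S_N)\to0$ by $(a)$.

\smallskip
\noindent$(c)$ The case $d=1$ is Proposition~\ref{pro:line}. In the other case, $(a)$ allows us to use the argument of~\cite{PCP}, which is based on~\cite{AMA}. It needs two facts.

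First, suppose that $f(x,\xi)$ is globally subanalytic and integrable in $\xi\in\R^d$ for every $x$. Then $\int f(x,\xi)\,d\xi$ is a polynomial in globally subanalytic functions and logarithms of such functions~\cite[Theorem~1.3]{CM}. No compactness is required. So $\G$ is definable in the o-minimal structure $\R_{\rm an,exp}$.

Second, a definable $\mathcal C^1$ function satisfies Kurdyka's inequality (\cite{Kur}, see also~\cite[Theorem~3.2]{PCP}). At a limiting value $x^*$ of the orbit, this provides a neighbourhood $O$ of $x^*$ and a continuous concave increasing function $\psi$ on some interval $[0,\eta)$, of class $\mathcal C^1$ on $(0,\eta)$ and with $\psi(0)=0$, such that
\[
\psi'\big(\G(x)-\G(x^*)\big)\,|\nabla\G(x)|\ge1\quad\mbox{if }x\in O\mbox{ and }0<\G(x)-\G(x^*)<\eta .
\]
Let $\gamma_k=\G(x^{(k)})-\G(x^*)$, which decreases to $0$. If some $\gamma_k$ vanishes, the orbit is eventually constant by~\eqref{eq:strong}. Otherwise, we use concavity, \eqref{eq:strong} and $|\nabla\G(x^{(k)})|\le2|x^{(k+1)}-x^{(k)}|$. For large $k$ such that $x^{(k)}\in O$, they give
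\[
\psi(\gamma_k)-\psi(\gamma_{k+1})\ge\tfrac{c_0}2\,|x^{(k+1)}-x^{(k)}|.
\]
Start from a large $k$ for which $|x^{(k)}-x^*|+2\psi(\gamma_k)/c_0$ is smaller than the radius of a ball centered at $x^*$ and contained in $O$. Summing the inequality shows, by induction, that the orbit never leaves $O$ and has finite length. So it converges to $x^*$.
\end{proof}

\section{Escape to infinity in higher dimension}\label{sec:3}

One might expect light enough tails to keep the iterates bounded. The next theorem shows that no upper bound on the density does so. It also shows that compactness of the support cannot simply be deleted from the theorem of~\cite{PCP}.

\begin{Thm}\label{thm:escape}
$(a)$ Let $d\ge2$ and $N\ge3$, and let $\omega:\R^d\to(0,+\infty)$ be continuous. There is a distribution satisfying $(\mathcal H)$ whose density is $\mathcal C^\infty$, positive outside $N-2$ hyperplanes and bounded by a constant multiple of $\omega$, and there is a non-empty open set of starting grids, for which $|x_1^{(k)}|\ge10^k$ for all $k$.

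\smallskip
\noindent$(b)$ For $d=N=3$, there are an everywhere positive semialgebraic density satisfying $(\mathcal H)$ and a starting grid for which $|x_1^{(k)}|\ge5^k$ for all $k$.
\end{Thm}

Both examples use the same idea. Two generators $x_2$ and $x_3$ converge, but the segment joining them tilts slightly at each step. A tiny tilt changes the allocation of very remote mass. We place this mass so that $x_1$ repeatedly loses most of its cell and moves to lighter mass farther out.

\subsection{A smooth input with arbitrarily light tails}

\begin{proof}[Proof of Theorem~\ref{thm:escape}$(a)$]
We may assume that $\omega\le e^{-|\xi|^2}$. Multiplying the density by a constant does not change $T$, so we do not normalize it. Write $\xi=(v,z)\in\R^{d-1}\times\R$, fix a unit vector $e\in\R^{d-1}$, and set $o_i=(0,5-2i)$ for $2\le i\le N$. Thus $o_2=(0,1)$ and $o_3=(0,-1)$.

\smallskip
\noindent{\sc Step 1} ({\em Scales and target sets}). Let $\varepsilon_0=10^{-3}$, $\varepsilon_{k+1}=\exp(-1/\varepsilon_k)$, and
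\[
R_k=10^{k+2},\qquad L_n=\frac1{\varepsilon_{2n+4}},\qquad
\delta_k=\begin{cases}\varepsilon_{k+4}&\mbox{if $k$ is even},\\ \varepsilon_{k+1}&\mbox{if $k$ is odd}.\end{cases}
\]
Let $E_k=\{n\ge0:2n+1\ge k,\ 2n\ne k\}$. We have $\delta_k\ge\varepsilon_{2n+2}$ if $n\in E_k$, and $\delta_k\le\varepsilon_{2n+4}$ otherwise. Hence
\begin{equation}\label{eq:regimes}
\delta_kL_n\ge2R_{2n+1}^2\quad\mbox{if }n\in E_k,\qquad\quad\delta_kL_n\le1\quad\mbox{if }n\notin E_k .
\end{equation}
The reference positions $(\bar v_i,\bar z_i)$ at time $k$ are $(0,R_k)$ for $i=1$, $(\delta_ke,1+\varepsilon_k)$ for $i=2$, $(-\delta_ke,-1+\varepsilon_k)$ for $i=3$, and $o_i$ for $i\ge4$. Let $\mathcal B_k$ be the open set of grids with components $x_i=(v_i,z_i)$ such that
\[
|v_i-\bar v_i|<\frac{\delta_k}{10}\ \ (i\ge1),\qquad|z_i-\bar z_i|<\frac{\varepsilon_k}{10}\ \ (i\ge2),\qquad|z_1-R_k|<\frac{R_k}2 .
\]
It suffices to build a density for which $T\mathcal B_k\subset\mathcal B_{k+1}$ for all $k$.

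\smallskip
\noindent{\sc Step 2} ({\em A sum of bumps}). Fix a non-negative radial $\mathcal C^\infty$ function which is positive exactly on the open unit ball. A {\em bump} of given mass, center and radius is obtained from it by translation and scaling. Let $\rho_0$ be the sum of the following bumps.
\begin{itemize}
\item $D_j$, $j\ge0$, has mass $\varepsilon_{j+1}-\varepsilon_{j+2}$, radius $\varepsilon_j/10$ and center $(s_je,\varepsilon_j/3)$. Here $s_j=(\delta_{j+2}-\delta_{j+1})/(\varepsilon_{j+1}-\varepsilon_{j+2})$, so $|s_j|\le\frac12$.
\item $Y_n$ and $Z_n^\pm$, $n\ge0$, each have mass $m_n$ and radius $1$. Their centers are $(0,R_{2n})$ and $(\pm L_ne,R_{2n+1})$. We take $0<m_n\le\varepsilon_{2n+7}$ with $m_{n+1}\le10^{-5}m_n$, and so small that these bumps are bounded by $\omega$.
\item $K_i$, $2\le i\le N$, has radius $\frac1{10}$. For $i\ge3$ it has mass $1$ and center $o_i$. The mass and center of $K_2$ are chosen so that $K_2$ and all the $D_j,Y_n,Z_n^\pm$ together have mass $1$ and centroid $o_2$. The integral of $1+|\xi|$ against the latter bumps is at most $3\varepsilon_1$, so the center of $K_2$ is within $\frac1{10}$ of $o_2$.
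\end{itemize}
For each $q$, the $\mathcal C^q$ norm of $D_j$ is $O(\varepsilon_{j+1}\varepsilon_j^{-d-q})$, which is summable in $j$. The other bumps form a locally finite family. So $\rho_0$ is $\mathcal C^\infty$, and it is bounded by a multiple of $\omega$.

\smallskip
\noindent{\sc Step 3} ({\em Allocation of the bumps}). We claim that, for every $x\in\mathcal B_k$:
\begin{itemize}
\item $C_1(x)$ contains the $Y_n$ with $2n\ge k$, and also $Z_n^+$ and $Z_n^-$ if $k=2n$;
\item $C_3(x)$ contains $K_3$, the $D_j$ with $j\ge k$, and the $Z_n^-$ with $n\in E_k$;
\item $C_i(x)$ contains $K_i$ for $i\ge4$, and $C_2(x)$ contains all remaining bumps.
\end{itemize}
This is clear for the $K_i$. For the other bumps, write
\[
|\xi-x_i|^2=|v|^2+(z-z_i)^2+\tau_i,\qquad\tau_i=|v_i|^2-2(v_i|v),\qquad|\tau_i|\le3\delta_k(1+|v|).
\]

On $D_j$ only $x_2$ and $x_3$ compete, and $|\tau_i|\le6\delta_k$. We have $\varepsilon_j/5\le z\le\varepsilon_j/2$ and $|z_2+z_3-2\varepsilon_k|\le\varepsilon_k/5$. So
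\[
(z-z_3)^2-(z-z_2)^2=(z_2-z_3)(2z-z_2-z_3)
\]
is less than $-\varepsilon_k$ if $j\ge k$, and greater than $\varepsilon_k$ if $j<k$. Since $12\delta_k<\varepsilon_k$, the claim holds for $D_j$.

On $Y_n$, and on $Z_n^\pm$ with $n\notin E_k$, we have $|\tau_i|\le4$ by~\eqref{eq:regimes}. Let $R_j$ be the height of the center of the bump. For $i\ge3$, $(z-z_i)^2-(z-z_2)^2>100$. Moreover
\[
(z-z_2)^2-(z-z_1)^2=(z_1-z_2)(2z-z_1-z_2)
\]
is greater than $100$ if $j\ge k$, and less than $-100$ if $j<k$. So the bump lies in $C_1(x)$ if $j\ge k$, and in $C_2(x)$ otherwise. For $Z_n^\pm$ with $n\notin E_k$, the condition $j\ge k$ means $k=2n$.

On $Z_n^+$ with $n\in E_k$, we have $\tau_2\le-\frac32\delta_kL_n$, and $\tau_i\ge-\frac12\delta_kL_n$ for $i\ne2$. Also $(z-z_2)^2<2R_{2n+1}^2\le\delta_kL_n$. So $Z_n^+$ lies in $C_2(x)$. In the same way $Z_n^-$ lies in $C_3(x)$.

\smallskip
\noindent{\sc Step 4} ({\em The centroids for $\rho_0$}). By Step 3, the $\rho_0$-masses and first moments of the cells do not depend on $x\in\mathcal B_k$. We check that the centroids form a point of $\mathcal B_{k+1}$. For $i\ge4$ the centroid is $o_i$.

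The centroid of $C_1(x)$ has $v=0$ by symmetry. Since $m_{n+1}\le10^{-5}m_n$, its height is within $1\%$ of $\frac13(R_k+2R_{k+1})=0.7R_{k+1}$ if $k$ is even, and within $1\%$ of $R_{k+1}$ if $k$ is odd.

The bumps $D_j$, $j\ge k$, have total mass $\varepsilon_{k+1}$ and $v$-moment $-\delta_{k+1}e$, by telescoping. Their $z$-moment lies in $[0,10^{-3}\varepsilon_{k+1}]$. Every $Y_n$ or $Z_n^\pm$ outside $C_2(x)$ has $2n+1\ge k$. The integral of $1+|\xi|$ against these bumps is thus at most
\[
\sum_{2n+1\ge k}6m_nL_n\le10^{-3}\varepsilon_{k+5}\le10^{-3}\delta_{k+1}.
\]
So the triples (mass, $v$-moment, $z$-moment) of $C_2(x)$ and $C_3(x)$ are
\[
(1-\varepsilon_{k+1},\ \delta_{k+1}e,\ 1)\qquad\mbox{and}\qquad(1+\varepsilon_{k+1},\ -\delta_{k+1}e,\ -1),
\]
with errors at most $10^{-3}\delta_{k+1}$ in the first two entries and $2\cdot10^{-3}\varepsilon_{k+1}$ in the third. Dividing by the masses gives the inequalities defining $\mathcal B_{k+1}$.

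Since $\mathcal B_{k+1}$ is open, there is $\gamma_k>0$ such that $T\mathcal B_k\subset\mathcal B_{k+1}$ for every density $\rho$ satisfying
\begin{equation}\label{eq:tolerance}
\Big|\int_{C_i(x)}(1,\xi)\,(\rho-\rho_0)(\xi)\,d\xi\Big|\le\gamma_k\qquad\mbox{for all }x\in\mathcal B_k\mbox{ and all }i .
\end{equation}

\noindent{\sc Step 5} ({\em Filling the support}). Let $O_2,\ldots,O_N$ be the open Voronoi cells of $(o_2,\ldots,o_N)$. Their union is the complement of $N-2$ hyperplanes. Cover it by the interiors of the supports of bumps $\varphi_l$, $l\ge1$, where $\varphi_l$ has compact support in some $O_{i(l)}$.

The Gram matrix of the function $1$ and the $d$ coordinates, for the weight $K_{i(l)}$, is invertible. So there is an affine function $a_l$ such that $\chi_l=\varphi_l-a_lK_{i(l)}$ satisfies $\int(1,\xi)\chi_l(\xi)\,d\xi=0$. The support of $\chi_l$ is a compact subset of $O_{i(l)}$. Hence there is $k_l$ such that, for $k\ge k_l$ and $x\in\mathcal B_k$, this support is interior to $C_{i(l)}(x)$. For such $k$, $\chi_l$ contributes nothing to the mass or first moment of any cell.

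Choose $c_l>0$ so small that
\[
c_l\|\chi_l\|_{\mathcal C^l}\le2^{-l},\qquad c_l|\chi_l|\le2^{-l}\omega,\qquad c_l|a_l|\le2^{-l-1}\mbox{ on the support of }K_{i(l)},
\]
and $c_l\int(1+|\xi|)|\chi_l|\le2^{-l}\gamma_k$ for each of the finitely many $k<k_l$. Then $\rho=\rho_0+\sum_lc_l\chi_l$ is $\mathcal C^\infty$, is bounded by a multiple of $\omega$, and satisfies~\eqref{eq:tolerance} for every $k$. Finally $\rho\ge\frac12\rho_0+\sum_lc_l\varphi_l$, which is positive on $\bigcup_iO_i$. So the support is $\R^d$ and $(\mathcal H)$ holds.
\end{proof}

\subsection{An explicit semialgebraic input}

\begin{proof}[Proof of Theorem~\ref{thm:escape}$(b)$]
Write $\xi=(s,t,z)\in\R^3$, and set
\[
Q=[-2,2]\times[-1,1]^2,\qquad S=\big\{z\ge2,\ \big||s|-z^3\big|\le1,\ \big||t|-z^4\big|\le1\big\}.
\]
For a small $\varepsilon>0$, take the density proportional to
\[
\ind_Q+\varepsilon\sigma,\qquad\mbox{where}\quad\sigma(\xi)=z^{-10}\ind_S(\xi)+(1+|\xi|^2)^{-10}.
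\]
It is positive, semialgebraic, even in $s$ and even in $t$, and it has a finite second moment. Consider the grids
\begin{equation}\label{eq:family}
\begin{gathered}
x_1=(0,0,R),\qquad x_2=(a,a\theta,b),\qquad x_3=(-a,-a\theta,b),\\
\tfrac12\le a\le2,\qquad|b|\le1,\qquad0<\theta\le\theta_0,\qquad\tfrac1{10}\le R\theta\le1,
\end{gathered}
\end{equation}
where $\theta_0$ is small. By the symmetry $(s,t)\mapsto(-s,-t)$, the point $T_1x$ lies on the $z$-axis, and $T_2x$ and $T_3x$ are exchanged by this symmetry. We compute the parameters $R',a',b',\theta'$ of $Tx$. All implied constants are absolute.

The cell $C_1(x)$ is given by
\begin{equation}\label{eq:wedge}
2a|s+\theta t|\le2(R-b)z-R^2+a^2(1+\theta^2)+b^2 .
\end{equation}
On this cell, $z\ge R/3\ge1/(30\theta)$ and $|s+\theta t|\le3z/\theta$. In particular it misses $Q$. It also misses $S\cap\{st>0\}$, where $|s+\theta t|\ge z^3-1$. On $S\cap\{st<0\}$ we have $|s+\theta t|=z^3|1-\theta z|+O(1)$. It follows that $z=1/\theta+O(1)$ on $C_1(x)\cap S$.

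Conversely, take a point of $S\cap\{st<0\}$ with $|z-1/\theta|\le\frac1{100}$. There the left side of~\eqref{eq:wedge} is at most $\frac1{25}\theta^{-2}+O(\theta^{-1})$, and the right side is at least $\frac1{10}\theta^{-2}-O(\theta^{-1})$. So this point is in $C_1(x)$, and the first term of $\sigma$ gives $C_1(x)$ a mass at least $c\,\theta^{10}$, with $c>0$ absolute. The second term contributes $O(\theta^{16})$ to $\int_{C_1(x)}|z-1/\theta|\,\sigma$. Hence
\[
R'=1/\theta+O(1).
\]

Up to a null set, $C_2(x)=H\setminus C_1(x)$, where $H=\{s+\theta t>0\}$. The set $H\cap Q$ has volume $8$ and first moment $(8-\frac23\theta^2,\ \frac43\theta,\ 0)$. The term $\varepsilon\sigma$ changes the mass and the moments by $O(\varepsilon)$. For the $t$-moment we need a better bound. Since $\sigma$ is even in $t$,
\[
\Big|\int_{C_2(x)}t\,\sigma\Big|\le\int_{\{|s|\le\theta|t|\}}|t|\,\sigma+\int_{C_1(x)}|t|\,\sigma=O(\theta).
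\]
Indeed, both domains meet $S$ only where $z\ge1/(30\theta)$, so the first term of $\sigma$ contributes $O(\theta^5)$. The second term contributes at most $2\theta\iint t^2(1+t^2+z^2)^{-10}dt\,dz+O(\theta^{16})$. We obtain
\[
a'=1+O(\varepsilon+\theta^2),\qquad b'=O(\varepsilon),\qquad\theta'=\big(\tfrac16+O(\varepsilon+\theta^2)\big)\,\theta .
\]
For small $\varepsilon$ and $\theta_0$, we thus have $\theta/7\le\theta'\le\theta/5$, and $Tx$ again satisfies~\eqref{eq:family}. Along an orbit in this family, $|x_1^{(k)}|\ge5^k/(10\theta_0)\ge5^k$.
\end{proof}

\noindent{\sc Comments.} Theorems~\ref{thm:main} and~\ref{thm:escape} determine the pairs $(d,N)$ for which $(\mathcal H)$ alone implies boundedness. For the other pairs, $(\mathcal L)$ and $(\mathcal T_1)$--$(\mathcal T_2)$ are sufficient conditions. We do not claim that they are necessary.

\section{Appendix: Checking the tail conditions}

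Recall that $X$ is {\em regularly varying} with index $\alpha_0$ if the law of $X/r$ given $|X|>r$ converges weakly, as $r\to+\infty$, to that of $Z\Theta$. Here $\P(Z>z)=z^{-\alpha_0}$ for $z\ge1$, and $\Theta$ is a random unit vector independent of $Z$. The law of $\Theta$ is the {\em angular law}.

\begin{Pro}\label{pro:examples}
Among the distributions satisfying $(\mathcal H)$ with $\U=\R^d$, the class of those satisfying $(\mathcal T_1)$ and $(\mathcal T_2)$ is stable under finite mixtures and invertible affine maps. It contains:

\smallskip
\noindent$(a)$ the rotation invariant distributions for which $(\mathcal T_1)$ holds for centered balls $K$, such as the standard Gaussian law and the standard Student laws with more than two degrees of freedom;

\smallskip
\noindent$(b)$ the regularly varying distributions with index $\alpha_0>2$ such that $\P((\Theta|u)>0)>0$ for every unit vector $u$.
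\end{Pro}

\begin{proof}
When $\U=\R^d$, condition $(\mathcal T_2)$ says that, for every $\varepsilon>0$ and all large $r$,
\[
\P(|X|>\varepsilon r^2)\le\inf_{|u|=1}\P\big((X|u)>r\big).
\]
This is preserved by finite mixtures and invertible affine maps. Condition $(\mathcal T_1)$ is clearly preserved by finite mixtures and invertible linear maps. For a translation by $m$, take $\alpha'\in(2,\alpha)$ and $\lambda'=\lambda^{\alpha'/\alpha}$. Choose $R\ge R_{\lambda'}$ so large that $\gamma=|m|/R$ satisfies $\lambda'(1+\gamma)\le\lambda-\gamma$. If $K\supset B(0,R)$, then $\pm m\in\gamma K$, and by convexity
\[
\P(X+m\notin\lambda K)\le\P\big(X\notin\lambda'(1+\gamma)K\big)\le\lambda^{-\alpha'}\P\big(X\notin(1+\gamma)K\big)\le\lambda^{-\alpha'}\P(X+m\notin K).
\]

\noindent$(a)$ The direction $X/|X|$ is independent of $|X|$. Conditioning on it reduces $(\mathcal T_1)$ to the case of balls. Moreover $\P((X|u)>r)\ge c\,\P(|X|>2r)$, with $c>0$ depending only on $d$. Together with $(\mathcal T_1)$, this gives $(\mathcal T_2)$.

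\smallskip
\noindent$(b)$ Let $\mathcal Q$ be the set of non-negative sublinear functions whose maximum on the unit sphere is $1$. They are $1$-Lipschitz, so $\mathcal Q$ is compact for locally uniform convergence. A closed convex neighbourhood $K\ne\R^d$ of $0$ can be written $\{q\le r\}$, where $q\in\mathcal Q$ and $r$ is the largest radius with $B(0,r)\subset K$.

Let $\lambda\ge1$, $r_n\to+\infty$ and $q_n\to q$ in $\mathcal Q$. Since $\P(Zq(\Theta)=\lambda)=0$, the continuous mapping theorem gives
\[
\frac{\P(q_n(X)>\lambda r_n)}{\P(|X|>r_n)}\longrightarrow\P\big(Zq(\Theta)>\lambda\big)=\lambda^{-\alpha_0}\,\E\,q(\Theta)^{\alpha_0}.
\]
The limit is positive, because $q\ge(\cdot|u)$ for a unit vector $u$ at which $q(u)=1$. By compactness, the convergence is uniform over $\mathcal Q$ and the limit is bounded away from $0$. Comparing the values at $\lambda$ and at $1$ gives $(\mathcal T_1)$ for any $\alpha\in(2,\alpha_0)$. The choice $q=(\cdot|u)_+$ gives $\P((X|u)>r)\ge c\,\P(|X|>r)$ for large $r$, uniformly in $u$, and $(\mathcal T_2)$ follows.
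\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, {\em SIAM J. Optim.} 16 (2005), 531--547.
\bibitem{CM} R. Cluckers and D. J. Miller, Stability under integration of sums of products of real globally subanalytic functions and their logarithms, {\em Duke Math. J.} 156 (2011), 311--348.
\bibitem{DEJ} Q. Du, M. Emelianenko and L. Ju, Convergence of the Lloyd algorithm for computing centroidal Voronoi tessellations, {\em SIAM J. Numer. Anal.} 44 (2006), 102--119.
\bibitem{DFG} Q. Du, V. Faber and M. Gunzburger, Centroidal Voronoi tessellations: applications and algorithms, {\em SIAM Review} 41 (1999), 637--676.
\bibitem{EJR} M. Emelianenko, L. Ju and A. Rand, Nondegeneracy and weak global convergence of the Lloyd algorithm in $\R^d$, {\em SIAM J. Numer. Anal.} 46 (2008), 1423--1441.
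\bibitem{GL} S. Graf and H. Luschgy, {\em Foundations of Quantization for Probability Distributions}, Lecture Notes in Math. 1730, Springer, 2000.
\bibitem{Kie} J. C. Kieffer, Exponential rate of convergence for Lloyd's method I, {\em IEEE Trans. Inform. Theory} 28 (1982), 205--210.
\bibitem{Kur} K. Kurdyka, On gradients of functions definable in o-minimal structures, {\em Ann. Inst. Fourier} 48 (1998), 769--783.
\bibitem{Llo} S. P. Lloyd, Least squares quantization in PCM, {\em IEEE Trans. Inform. Theory} 28 (1982), 129--137.
\bibitem{PY} G. Pag\`es and J. Yu, Pointwise convergence of the Lloyd algorithm in higher dimension, arXiv:1401.0192 (2014).
\bibitem{PCP} L. Portales, E. Cazelles and E. Pauwels, On the sequential convergence of Lloyd's algorithms, {\em Math. Oper. Res.} 51 (2026), 1120--1138; arXiv:2405.20744.
\bibitem{SG} M. J. Sabin and R. M. Gray, Global convergence and empirical consistency of the generalized Lloyd algorithm, {\em IEEE Trans. Inform. Theory} 32 (1986), 148--155.
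\bibitem{Smi} J. Smillie, Competitive and cooperative tridiagonal systems of differential equations, {\em SIAM J. Math. Anal.} 15 (1984), 530--534.
\bibitem{Wu} X. Wu, On convergence of Lloyd's method I, {\em IEEE Trans. Inform. Theory} 38 (1992), 171--174.
\end{thebibliography}

\end{document}
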